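# The law of the stored path in the particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the law of the path that survives in a bootstrap particle filter with multinomial resampling, run on $T$ observations generated by the model. For stationary signals satisfying a local mixing condition, and any positive measurement density, it bounds the total variation distance between this law and the joint smoothing distribution. In stable linear Gaussian models with nondegenerate noise, the distance vanishes with $N=T^\gamma$ particles when $\max(1/2,\rho)<\gamma\le1$, and the ancestry tree then has $T+O(N\log N)$ nodes in probability. Here $\rho<1$ is the largest canonical correlation between the prediction error and the observations still to come. If moreover the signal is a contraction, fully observed in white noise, the distance tends to one when $0<\gamma<\max(1/2,\rho)$, so that this exponent is exact.

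## 1 Introduction

Let $X_{0:T}$ be a hidden Markov chain on a space $\mathcal X$, observed through $Y_{0:T-1}$ according to
$$X_0\sim\mu,\qquad X_{t+1}\mid X_t=x\ \sim f(\cdot\mid x),\qquad Y_t\mid X_t=x\ \sim g(\cdot\mid x).$$
Both $f$ and $g$ are densities, and we set $M(x,dx')=f(x'\mid x)\,dx'$. We write $\eta_t$ for the law of $X_t$ given $Y_{0:t-1}$, and $p$ for the smoothing distribution, the law of $X_{0:T}$ given $Y_{0:T-1}$. Algorithm 1 uses the bootstrap filter (Gordon et al 1993) as a sampler for $p$. The usual case is $N_t=N$ for all $t$.

> **Algorithm 1** Bootstrap particle filter returning one path
>
> Draw $x_0^1,\dots,x_0^{N_0}$ independently from $\mu$.
>
> For $t=0,\dots,T-1$:
> - Compute normalised weights $w_t^i\propto g(Y_t\mid x_t^i)$.
> - Independently for $j=1,\dots,N_{t+1}$, draw a parent $i$ with probability $w_t^i$, and draw $x_{t+1}^j\sim f(\cdot\mid x_t^i)$.
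>
> Choose a particle of generation $T$ uniformly, and return its lineage $\bar x_{0:T}$.

The lineages of generation $T$ form the ancestry tree, made of a long trunk and a small crown. Jacob et al (2015) gave an algorithm to store this tree, and a bound $T+CN\log N$ on its expected size when $g$ is bounded above and below. They pointed out that this assumption excludes linear Gaussian models. For $N$ much smaller than $T$, their bound says that the tree is essentially one path. We ask whether that path is a correct sample: denoting by $q$ the law of $\bar x_{0:T}$ given the observations, how large must $N$ be for the total variation distance $\mathrm{TV}(q,p)$ to be small?

The standard bounds are of order $T/N$ and require bounded weights (Del Moral et al 2007; Huggins and Roy 2019). They agree with the scaling $N\propto T$ needed to estimate the likelihood (Bérard et al 2014), but give no information once the trunk dominates. Golowich et al (2026) obtain bounds of order $T/\sqrt N$ under weaker tail conditions, and an example in which order $\sqrt T$ particles are necessary. On non-compact spaces, time-uniform results concern the asymptotic variance of filtering estimates (Douc et al 2014), or marginals and path segments of bounded depth in time-homogeneous Feynman–Kac models (Caffarel et al 2024; Del Moral et al 2026). To our knowledge, the number of particles needed for the whole path has not been determined in any of these models.

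The answer rests on the following heuristic. Let $h(x)$ be the factor by which later observations multiply the probability of the state $x$. A particle at $x$ competes with its own descendants, so its chance of founding the trunk is about $h(x)/(N+h(x))$ rather than $h(x)/N$. Each step is therefore distorted by about $\min(1,h/N)$, and these distortions add in squares. In linear Gaussian models $h(X_t)$ has tail index $1/\rho$, which leads to the critical exponent $\max(1/2,\rho)$.

Section 2 states the results and proves the general bounds on the law of the path and on the size of the tree. Section 3 treats linear Gaussian models, including the lower bound. Three elementary lemmas are proved in Appendix A.

## 2 Law of the stored path

### 2.1 Results

**Assumption 1** *The chain $(X_t)$ is stationary, $g>0$, the observations are generated by the model, and there is $B\ge1$ with the following properties.*

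*(i) For some set $\mathcal C$, we have $B^{-1}\le f\le B$ on $\mathcal C\times\mathcal C$. For every $L\ge1$, the probability that more than $L/10$ of $X_0,\dots,X_L$ lie outside $\mathcal C$ is at most $Be^{-L/B}$.*

*(ii) For every $n\ge2$ there is a set $K_n$ such that $n^{-B}\le f\le n^B$ on $K_n\times K_n$. There is also a measure $\lambda_n$, of mass at most $1/n$, such that outside $K_n$ we have $\mu\le\lambda_n$ and $M(x,\cdot)\le\lambda_n$ for all $x\in K_n$.*

Nothing beyond positivity is asked of $g$. The conditions on the signal hold if $f$ is bounded above and below. They also hold for $X_{t+1}=b(X_t)+W_{t+1}$ on $\mathbb R^d$, with nondegenerate Gaussian noise and $|b(x)|\le c_1|x|+c_2$ in some norm, where $c_1<1$. Indeed $\mu$ then has Gaussian tails, and
$$(1-c_1)\sum_{s=0}^L|X_s|\le|X_0|+\sum_{s=1}^L(c_2+|W_s|),$$
so Chernoff's bound gives (i) for a large ball $\mathcal C$. Condition (ii) holds for balls of radius $c\sqrt{\log n}$ with $c$ large.

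For $t\le r\le T$, let $h_{t,r}(x)$ be the density of $Y_{t:r-1}$ given $X_t=x$, divided by its density given $Y_{0:t-1}$, with $h_{t,t}=1$. Thus $h_{t,r}\eta_t$ is the law of $X_t$ given $Y_{0:r-1}$. For a window length $L$, define
$$\kappa_t=\sum_{r=t}^{\min(t+2L,T)}h_{t,r}\min\Big(1,\frac{h_{t,r}}{N_t}\Big)^2,\qquad \omega_t=\eta_t(\kappa_t),\qquad \Omega=\sum_{t=0}^T\omega_t .$$

**Theorem 1** *Under Assumption 1 there are constants $\Delta_1,\Delta_2$ such that the following holds for all large $T$, with $L=\lceil\Delta_1\log T\rceil$. There is a set $\mathcal D$ of observation sequences, of probability at least $1-\Delta_2T^{-8}$, on which*
$$\mathrm{TV}(q,p)\le\Delta_2(\log T)^4\sqrt\Omega$$
*for every choice of $1\le N_t\le T^2$.*

**Theorem 2** *In the setting of Theorem 1, let $N_t=N\le T^2$ and let $n_T$ be the number of nodes of the ancestry tree. For observations in $\mathcal D$, there is an event $\mathcal A$ such that*
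$$\mathbb P(\mathcal A^c)\le\Delta_2(\log T)^4\,\Omega,\qquad \mathbb E[(n_T-T-1)1_{\mathcal A}]\le\Delta_2N\log T .$$

For instance, suppose that $\mathbb E[h_{t,r}(X_t)^\alpha]$ is bounded in $t,r$ for some $\alpha\in(1,2]$. Then $\mathbb E\,\Omega=O(LTN^{-\alpha})$. With $N=\lfloor T^\gamma\rfloor$ and $1/\alpha<\gamma<1$, the returned path is asymptotically exact and the whole tree has $(1+o(1))T$ nodes, in probability.

Now consider the stationary model on $\mathbb R^d$
$$X_{t+1}=AX_t+W_{t+1},\qquad Y_t=\Gamma X_t+V_t, \tag{1}$$
where the noises are independent, centred and Gaussian with fixed invertible covariances, and $A$ has spectral radius less than one. It satisfies Assumption 1. In its two-sided version, let $P=\mathrm{Cov}(X_0\mid Y_s,\,s<0)$ and $\hat P=\mathrm{Cov}(X_0\mid Y_s,\,s\in\mathbb Z)$, and define $\rho\ge0$ by
$$\rho^2=1-\lambda_{\min}(P^{-1}\hat P).$$
We have $\rho<1$, since $\hat P\ge\mathrm{Cov}(X_0\mid X_{-1},X_1,Y_0)>0$.

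**Theorem 3** *In model (1), the following limits hold in probability as $T\to\infty$.*

*(a) If $N=\lfloor T^\gamma\rfloor$ with $\max(1/2,\rho)<\gamma\le1$, then $\mathrm{TV}(q,p)\to0$ and $n_T=T+O_{\mathbb P}(N\log N)$.*

*(b) Suppose in addition that $\Gamma=I$, $\mathrm{Cov}(V_t)=I$ and $\|A\|<1$ in the Euclidean operator norm. If $N=\lfloor T^\gamma\rfloor$ with $0<\gamma<\max(1/2,\rho)$, then $\mathrm{TV}(q,p)\to1$.*

*(c) Whatever $\rho$, for each $\gamma\in(1/2,1)$ there are numbers $N_t$, depending on the observations, such that $\mathbb E\sum_tN_t=O(T^{1+\gamma}\log T)$ and $\mathrm{TV}(q,p)\to0$.*

Up to scaling, part (b) covers every stationary scalar first-order autoregression observed in Gaussian noise. If $W_t$ has variance $\sigma^2$, then
$$P=\frac{A^2P}{1+P}+\sigma^2,\qquad \rho^2=\frac{P(1+P)}{(1+P)^2-A^2},$$
so that $A=0.9$ and $\sigma^2=1$ give the critical exponent $0.83$ approximately. In general $\rho$ exceeds $1/2$ as soon as smoothing removes more than a quarter of the prediction variance in some direction. Part (c) shows that the excess over $1/2$ is the price of keeping $N$ constant.

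These results do not contradict path degeneracy. The law $q$ is averaged over the randomness of the filter, and one run provides one good path. Theorem 2 holds on an event of high probability rather than in expectation, which is the cost of allowing a general $g$.

Below, $T$ is large and $C$ denotes constants depending only on the model, and on $\gamma$ in Section 3. Probabilities involving the particles are conditional on the observations, unless we say that they are averaged.

### 2.2 From long paths to short windows

Let $G_t(x)=g(Y_t\mid x)/\eta_t(g(Y_t\mid\cdot))$, $Q_t(x,dx')=G_t(x)M(x,dx')$ and $Q_{t,r}=Q_t\cdots Q_{r-1}$. Then $\eta_tQ_{t,r}=\eta_r$ and $h_{t,r}=Q_{t,r}1$. The denominator of $G_t$ is the predictive density of $Y_t$, so $G_t(x)$ has mean one given $Y_{0:t-1}$. Consequently, for each fixed $x$,
$$\mathbb E[h_{t,r}(x)\mid Y_{0:t-1}]=1. \tag{2}$$

Call a path $z_{t:t+L}$ *erratic* if more than $L/10$ of its points lie outside $\mathcal C$. Call a random path a *backward chain* with weights $(\varpi_s)$ if $z_s$, given the later points, has law proportional to $\varpi_s(dz)f(z_{s+1}\mid z)$.

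The smoothing distribution is a backward chain whose weights are the filters. Given the positions of all particles, the parents are independent, and a particle at $z'$ in generation $s+1$ has parent $i$ with probability proportional to $w_s^if(z'\mid x_s^i)$. Hence lineages are conditionally backward chains too. This is the representation behind backward smoothing (Godsill et al 2004; Del Moral et al 2010), and Koskela et al (2024) use it to study genealogies.

**Lemma 1** *Take two backward chains on $[t,t+L]$ with the same weights and arbitrary terminal laws. The total variation distance between their laws at time $t$ is at most $(1-B^{-4})^{L/2}$ plus the sum of their probabilities of being erratic.*

We now construct $\mathcal D$. Put $n=T^{30}$, $\delta=T^{-20}$, $K=K_n$ and $\lambda=\lambda_n$. Choose $\Delta_1$ so large that
$$n^{2B}\big\{Be^{-L/B}+(1-B^{-4})^{L/2}\big\}\le1/n .$$
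Let $\bar\nu_t=2n^{2B}\eta_t+\lambda$. If the filter at time $t-1$ gives mass at least $1/2$ to $K$, then $\eta_t$ has density at least $n^{-B}/2$ on $K$, and therefore
$$M(x,\cdot)\le\bar\nu_t\quad\text{for all }x\in K. \tag{3}$$
By Markov's inequality, (3) fails with probability at most $2/n$.

Write $\bar h_t=\sum_{r=t}^Th_{t,r}$. For $t\le T-L$, define
$$R_t(x,\cdot)=Q_{t,t+L}(x,\cdot)-h_{t,t+L}(x)\,\eta_{t+L},\qquad D_t(x)=\int|R_t|(x,dx')\,\bar h_{t+L}(x').$$
For $r\ge t+L$ and $0\le\varphi\le\bar h_{t+L}$, we then have
$$|h_{t,r}-h_{t,t+L}|\le D_t,\qquad |Q_{t,t+L}\varphi-h_{t,t+L}\,\eta_{t+L}(\varphi)|\le D_t. \tag{4}$$
Let $D'_t(x)$ be the mass of the erratic paths under $\delta_x(dz_t)\prod_{s=t}^{t+L-1}Q_s(z_s,dz_{s+1})$.

The mass of $\eta_t|R_t|$ is twice the total variation distance between the law of $(X_t,X_{t+L})$ given $Y_{0:t+L-1}$ and the product of its marginals. Apply Lemma 1, starting one chain from a point and the other from $\eta_{t+L}$, and integrate over the point. Averaged over the observations, this mass is at most $4Be^{-L/B}+2(1-B^{-4})^{L/2}$. Also $\mathbb E\,\eta_t(D'_t)\le Be^{-L/B}$.

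By (2), the mean masses of $\lambda|R_t|$ and $D'_t\lambda$ are at most $2/n$. Using (2) once more to integrate out $\bar h_{t+L}$, we get $\mathbb E\,\bar\nu_t(D_t+D'_t)\le CT/n$.

Let $\mathcal D$ be the set of observation sequences for which (3) holds for $1\le t\le T$, and
$$\bar\nu_t(D_t+D'_t)\le\delta\quad\text{for all }t\le T-L. \tag{5}$$
Markov's inequality gives $\mathbb P(\mathcal D^c)\le CT^{-8}$. The set $\mathcal D$ does not depend on the $N_t$. For the rest of Section 2 the observations are fixed in $\mathcal D$.

### 2.3 Stability of the particle system

Let $\mathcal F_t$ be generated by the positions and parents of generations $0,\dots,t$. Given $\mathcal F_{t-1}$, the particles of generation $t$ are independent with law $\nu_t=\sum_iw_{t-1}^iM(x_{t-1}^i,\cdot)$, where $\nu_0=\mu$. Let $m_t$ be their empirical measure, and set
$$Z_{t,r}=\prod_{s=t}^{r-1}m_s(G_s),\qquad \zeta_{s,r}=\frac{m_s(h_{s,r})}{\nu_s(h_{s,r})}-1 .$$
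The identity $Z_{t,s+1}\nu_{s+1}(\varphi)=Z_{t,s}m_s(Q_s\varphi)$ gives, for $t\le u\le r$,
$$\mathbb E[Z_{t,r}\nu_r(\varphi)\mid\mathcal F_{t-1}]=\nu_tQ_{t,r}\varphi,\qquad Z_{t,u}\,\nu_u(h_{u,r})=\nu_t(h_{t,r})\prod_{s=t}^{u-1}(1+\zeta_{s,r}). \tag{6}$$
The first formula holds equally for functions of the lineages on $[t,r]$.

The weights may have heavy tails, so we measure errors with $\psi(x)=\min(|x|,x^4)$.

**Lemma 2** *Let $h\ge0$ with $1/2\le\nu(h)\le2$, and let $\xi^1,\dots,\xi^k$ be independent with law $\nu$, where $k\le N$. Then $U=N^{-1}\sum_i(h(\xi^i)/\nu(h)-1)$ satisfies $\mathbb E\,\psi(U)\le C\,\nu\big(h\min(1,h/N)^2\big)$.*

Say that step $s$ is *fine* if all its particles lie in $K$, and
$$|\zeta_{s,r}|\le\frac1{100L},\qquad \nu_s(h_{s,r})\ge\frac1T\qquad\text{for } s<r\le\min(s+2L,T).$$
Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that all steps $s\ge0$ with $t-L-1\le s<t$ are fine. On $\mathcal G_t$, (3) gives $\nu_s\le\bar\nu_s$ for $t-L\le s\le t$. Let $\mathcal E_t$ be the event that some particle of generation $t+L$ has an erratic lineage on $[t,t+L]$. Note that $\kappa_t\ge N_t^{-2}\ge T^{-4}$, which lets us absorb smaller error terms.

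**Lemma 3** *(a) On $\mathcal G_t$, we have $1/2\le\nu_t(h_{t,r})\le2$ for all $t\le r\le T$.*

*(b) If $0\le\varphi\le\bar h_t$, then $\mathbb E[1_{\mathcal G_t}\nu_t(\varphi)]\le2\eta_t(\varphi)+2T\delta$. In particular $\mathbb E[1_{\mathcal G_t}\nu_t(\kappa_t)]\le3\omega_t$.*

*(c) On $\mathcal G_t$, we have $\mathbb P(\text{step }t\text{ is not fine}\mid\mathcal F_{t-1})\le CL^4\nu_t(\kappa_t)$.*

*(d) For $t\le T-L$, we have $\mathbb P(\mathcal E_t\cap\mathcal G_t\cap\mathcal G_{t+L}\mid\mathcal F_{t-1})\le4T^2\delta$.*

*Proof.* Put $v=\max(0,t-L)$. For $r\le t+L$, dividing two instances of (6) gives
$$\nu_t(h_{t,r})=\frac{\nu_v(h_{v,r})}{\nu_v(h_{v,t})}\prod_{s=v}^{t-1}\frac{1+\zeta_{s,r}}{1+\zeta_{s,t}} .$$
On $\mathcal G_t$ the product lies in $[0.97,1.03]$. The first factor equals one if $v=0$. Otherwise it is within $T\delta$ of one, by (4), (5) and $\nu_v(h_{v,t})\ge1/T$. Values $r>t+L$ are covered by (4) and (5) at time $t$. This proves (a).

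On $\mathcal G_t$, (6) also gives $Z_{v,t}\ge\nu_v(h_{v,t})/2$. Hence
$$1_{\mathcal G_t}\nu_t(\varphi)\le 2\,\frac{Z_{v,t}\nu_t(\varphi)}{\nu_v(h_{v,t})}\,1\{\nu_v\le\bar\nu_v,\ \nu_v(h_{v,t})\ge1/T\}.$$
Taking the expectation given $\mathcal F_{v-1}$ replaces $Z_{v,t}\nu_t(\varphi)$ by $\nu_vQ_{v,t}\varphi$. This equals $\eta_t(\varphi)$ if $v=0$. Otherwise it is at most $\nu_v(h_{v,t})\eta_t(\varphi)+\delta$, by (4) and (5). This proves (b).

For (c), apply (a), Lemma 2 and Markov's inequality to each $\zeta_{t,r}$. The probability that a particle leaves $K$ is at most $T^2/n$.

For (d), we have $Z_{t,t+L}\ge1/4$ on $\mathcal G_t\cap\mathcal G_{t+L}$. On $\mathcal G_t$, the product of $Z_{t,t+L}$ and the fraction of erratic lineages has conditional mean $\nu_t(D'_t)\le\delta$. On $\mathcal E_t$ this fraction is at least $T^{-2}$. ∎

Let $\tau$ be the first step that is not fine, with $\tau=T$ if steps $0,\dots,T-1$ are all fine. Since $\{\tau\ge t\}\subset\mathcal G_t$, parts (b) and (c) give
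$$\mathbb P(\tau<T)\le CL^4\Omega. \tag{7}$$

### 2.4 Law of one ancestor

Write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Then $H$ is a metric on finite measures, and $H^2$ is jointly convex and at most the mass of $|\nu-\nu'|$. Let $q_t$ be the law of $\bar x_t$ given $\mathcal F_{t-1}$, and let $p_t=h_{t,T}\nu_t/\nu_t(h_{t,T})$. The goal of this subsection is
$$\sum_{t=0}^T\mathbb E\big[1_{\mathcal G_t}H^2(q_t,p_t)\big]\le CL^7\Omega. \tag{8}$$

We use the change of measure underlying conditional sequential Monte Carlo (Andrieu et al 2010). Fix $t\le r$, condition on $\mathcal F_{t-1}$, and abbreviate $h_s=h_{s,r}$ and $\zeta_s=\zeta_{s,r}$. Let $z_{t:r}$ be the lineage of a uniformly chosen particle of generation $r$. Define $\mathbb P^*$ by
$$\frac{d\mathbb P^*}{d\mathbb P}=\frac{Z_{t,r}}{\nu_t(h_t)}=\prod_{s=t}^{r-1}(1+\zeta_s).$$
The partial products form a $\mathbb P$-martingale. The following facts are read from the joint density and from (6).

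- **(S1)** Under $\mathbb P^*$, the path $z_{t:r}$ has law $\nu_t(dz_t)\prod_sQ_s(z_s,dz_{s+1})/\nu_t(h_t)$.
- **(S2)** Let $\mathcal F^*_s$ be generated by $z_{t:r}$ and the generations before $s$. Under $\mathbb P^*$, given $\mathcal F^*_s$, generation $s$ consists of $z_s$ and $N_s-1$ independent draws from $\nu_s$.
- **(S3)** If $I\ge0$ is $\mathcal F_{s-1}$-measurable and $\varphi\ge0$, then $\mathbb E^*[I\varphi(z_s)]=\mathbb E\big[I\prod_{u=t}^{s-1}(1+\zeta_u)\,\nu_s(h_s\varphi)/\nu_s(h_s)\big]$.

Now take $r=\min(t+L,T)$ and work on $\mathcal G_t$, conditionally on $\mathcal F_{t-1}$. Let $I_s$ be the indicator that steps $t,\dots,s-1$ are fine, so that $I_s=1$ implies $\mathcal G_s$. Put
$$\Theta=\sum_{s=t}^r\mathbb E[I_s\nu_s(\kappa_s)]\ge T^{-4}.$$
By Lemma 3(c), $\mathbb P(I_r=0)\le CL^4\Theta$.

Let $q'_t$ and $p'_t$ be the laws of $z_t$ under $\mathbb P$ and $\mathbb P^*$. They equal $q_t$ and $p_t$ if $r=T$. Otherwise (4), (5) and Lemma 3(a) give $\mathrm{TV}(p_t,p'_t)\le C\delta$. Lemma 1, applied given all positions, and Lemma 3(d) give
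$$\mathrm{TV}(q_t,q'_t)\le2\,\mathbb P(\mathcal E_t)+\delta\le CL^4\Theta .$$
It remains to compare $q'_t$ with $p'_t$.

Let $[x]$ denote $x$ clipped to $[-1,1]$, and set $\chi_s=I_s[\zeta_s]$. On $\{I_s=1\}$, the density of $\mathbb P^*$ on $\mathcal F_s$ is at most $2(1+\zeta_s)$. We have $1+x\le2+\psi(x)$ and $(1+|x|)[x]^4\le2\psi(x)$. Splitting according to the first step that is not fine, Lemmas 2 and 3 yield
$$\mathbb P^*(I_r=0)\le CL^4\Theta,\qquad \sum_s\mathbb E^*\chi_s^4\le C\Theta. \tag{9}$$

By (S2), $\zeta_s=U+(h_s(z_s)/\nu_s(h_s)-1)/N_s$, where $U$ is a centred sum as in Lemma 2. Clipping is 1-Lipschitz, and $|\mathbb E[U]|$, the mean of the clipped sum, is at most $\mathbb E\,\psi(U)$ because $U$ is centred. Therefore
$$|\mathbb E^*(\chi_s\mid\mathcal F^*_s)|\le CI_s\Big\{\min\Big(1,\frac{h_s(z_s)}{N_s}\Big)+\frac1{N_s}+\min(1,\nu_s(\kappa_s))\Big\}.$$
Squaring and using (S3), we obtain
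$$\sum_s\mathbb E^*\big[\mathbb E^*(\chi_s\mid\mathcal F^*_s)^2\big]\le C\Theta. \tag{10}$$

The measure $\mathbb P(z_t\in\cdot\,,I_r=1)$ differs from $q'_t$ by a mass at most $CL^4\Theta$. Its density with respect to $p'_t$ is
$$a(z)=\mathbb E^*\Big[I_r\prod_s(1+\chi_s)^{-1}\Bigm|z_t=z\Big].$$
Since $\sum_s|\chi_s|\le1/100$ when $I_r=1$,
$$\Big|I_r\prod_s(1+\chi_s)^{-1}-1+\sum_s\chi_s\Big|\le CL\sum_s\chi_s^2+CL(1-I_r).$$
Jensen's inequality, (9) and (10) now give
$$\int(\sqrt a-1)^2dp'_t\le\int(a-1)^2dp'_t\le CL^6\Theta.$$
By the triangle inequality, $H^2(q_t,p_t)\le CL^6\Theta$. Finally $\mathbb E[1_{\mathcal G_t}\Theta]\le3\sum_{s=t}^r\omega_s$ by Lemma 3(b), and summing over $t$ proves (8).

### 2.5 Law of the whole path

The distribution $p$ is Markov, with initial law $p_0$ and kernels $\bar M_t(x,dz)\propto M(x,dz)h_{t,T}(z)$. Let $b_t$ be the index of $\bar x_t$ in its generation.

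Given $\mathcal F_{t-1}$ and $\bar x_t=z$, the index $b_{t-1}$ equals $i$ with probability proportional to $w_{t-1}^if(z\mid x_{t-1}^i)$. Let $J$ be the joint law of $(b_{t-1},\bar x_t)$ given $\mathcal F_{t-1}$. Let $J'$ have the same conditional law of $i$ given $z$, but with marginal $p_t$ in place of $q_t$. Then $H(J,J')=H(q_t,p_t)$, and $J'(dz\mid i)=\bar M_t(x_{t-1}^i,dz)$.

The marginals of $i$ under $J$ and $J'$ are at distance at most $H(J,J')$. The triangle inequality thus gives
$$\mathbb E\Big[H^2\big(J(\cdot\mid b_{t-1}),\bar M_t(\bar x_{t-1},\cdot)\big)\Bigm|\mathcal F_{t-1}\Big]\le4H^2(q_t,p_t). \tag{11}$$

Define a path $\tilde x$ that equals $\bar x$ up to time $\tau$, and then follows the kernels $\bar M_t$ with fresh randomness. The pair $(\mathcal F_{t-1},b_{t-1})$ determines $\bar x_{0:t-1}$ and whether $\tau\ge t$. Set
$$\delta_t=H^2\big(\mathrm{Law}(\tilde x_t\mid\tilde x_{0:t-1}),\,\bar M_t(\tilde x_{t-1},\cdot)\big),\qquad\delta_0=H^2(q_0,p_0).$$
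By (11) and convexity, $\mathbb E\,\delta_t\le4\,\mathbb E[1_{\tau\ge t}H^2(q_t,p_t)]$. We combine these bounds with a standard estimate for Hellinger processes (see Jacod and Shiryaev 2003, Chapter V).

**Lemma 4** *We have $\mathrm{TV}(\mathrm{Law}(\tilde x),p)\le5\big(\sum_t\mathbb E\,\delta_t\big)^{1/2}$.*

With (7) and (8), this gives $\mathrm{TV}(q,p)\le CL^4\Omega+CL^{7/2}\sqrt\Omega$. Theorem 1 is trivial when $\Omega>1$, so its proof is complete.

### 2.6 Size of the crown

For Theorem 2, let $\mathcal A$ be the event that $\tau=T$ and no $\mathcal E_t$ occurs. By (7) and Lemma 3(d), $\mathbb P(\mathcal A^c)\le CL^4\Omega$.

Let $k_s$ be the number of nodes of the tree in generation $s$. Let $c_s$ count the nodes of generation $s+1$ that lie in $\mathcal C$ and have their parent in $\mathcal C$. Condition on all positions, on the nodes of generation $s+1$, and on which of them are counted in $c_s$. By Assumption 1(i), each counted node then independently draws its parent, with probability $B^{-2}$, from one common law, proportional to $w_s^i1_{\mathcal C}(x_s^i)$.

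If $j\le N$ nodes draw from a common law on $N$ points, then by concavity $j$ exceeds the expected number of distinct parents by at least
$$j-N\{1-(1-1/N)^j\}\ge\frac{j(j-1)}{3N}.$$
The conditional mean of $k_{s+1}-k_s$ is therefore at least $c_s(c_s-1)/(3B^4N)$. Since $\sum_s(k_{s+1}-k_s)/k_{s+1}\le\log N$, the sum $V=\sum_sc_s(c_s-1)/k_{s+1}$ satisfies
$$\mathbb E V\le3B^4N\log N.$$

Cut time into windows $(t,t+L]$, starting from $T$. A window contributes at most $L(k_{t+L}-1)$ to $n_T-T-1$, and the leftover generations contribute at most $LN$. Windows with $k_{t+L}\ge2k_t$ satisfy $k_{t+L}\le2(k_{t+L}-k_t)$, so together they contribute at most $2LN$.

In any other window, follow one branch from each of the $k_t$ nodes. On $\mathcal A$ none of these branches is erratic, so each pair is counted in $c_s$ for at least $L/2$ values of $s$. The window's share of $V$ is thus at least
$$\frac L2\,\frac{k_t(k_t-1)}{2k_t}\ge\frac L8(k_{t+L}-1).$$
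Hence $n_T-T-1\le3LN+8V$ on $\mathcal A$, which proves Theorem 2.

## 3 Linear Gaussian models

### 3.1 Sufficient numbers of particles

Let $\hat x_t$ and $P_t$ be the mean and covariance of $\eta_t$. Let $\hat x_{t|r}$ and $P_{t|r}$ be those of $X_t$ given $Y_{0:r-1}$. In canonical coordinates,
$$h_{t,r}=\prod_{i=1}^d(1-\rho_i^2)^{-1/2}\exp\Big\{\frac{v_i^2}2-\frac{(v_i-\rho_iu_i)^2}{2(1-\rho_i^2)}\Big\}.$$
Here the $u_i$ are affine functions of the state, independent and standard normal under $\eta_t$. The $v_i$ are independent standard normal functions of the observations, and the $1-\rho_i^2$ are the eigenvalues of $P_t^{-1}P_{t|r}$. Gaussian integration gives, when all $\alpha\rho_i<1$,
$$\mathbb E\,\eta_t(h_{t,r}^{1+\alpha})=\prod_i(1-\rho_i^2)^{-\alpha/2}(1-\alpha^2\rho_i^2)^{-1/2}. \tag{12}$$

We have $P_{t|r}\ge\hat P$, and $P_t$ decreases to $P$. Hence the $\rho_i$ are bounded away from one, and are at most $\rho+o(1)$ as $t\to\infty$, uniformly in $r$. Since $\min(1,x)^2\le x^\alpha$ for $0<\alpha\le2$,
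$$\mathbb E\,\omega_t\le CL/N\ \text{ for all }t,\qquad \mathbb E\,\omega_t\le CLN^{-\alpha}\ \text{ for }t\ge t_0, \tag{13}$$
whenever $\alpha\le2$ and $\alpha\rho<1$, with $C$ and $t_0$ depending on $\alpha$. If $\gamma>\max(1/2,\rho)$ we can choose such an $\alpha$ with $\alpha\gamma>1$. Then $\mathbb E\,\Omega$ decays as a power of $T$, and Theorems 1 and 2 give part (a) of Theorem 3.

For part (c), another Gaussian integral gives
$$\eta_t(h_{t,r}^3)^{1/3}\le C\exp\Big\{\sum_i\frac{\rho_i^2v_i^2}{1+2\rho_i^2}\Big\}\le Ce^{|v|^2/3}.$$
Hence $\sigma_t=\max_{r\le t+2L}\eta_t(h_{t,r}^3)^{1/3}\ge1$ has mean at most $CL$. Take $N_t=\min(T^2,\lceil T^\gamma\sigma_t\rceil)$. With probability at least $1-CLT^{\gamma-1}$ the cap $T^2$ is never active, and then $\Omega\le CLT^{-2\gamma}\sum_t\sigma_t$. This is $O_{\mathbb P}(L^2T^{1-2\gamma})$, and Theorem 1 concludes.

### 3.2 Recovery of the filter

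We now assume the hypotheses of Theorem 3(b). Below the threshold the filter may lose track of the signal, so we first show that it recovers. Put $\ell=\log T$ and $\Lambda=e^{\sqrt\ell}$, so that $\Lambda^C=T^{o(1)}$ and $L\le\Lambda$. We take $K$ to be a Euclidean ball of radius $C\sqrt\ell$.

The innovations $\varepsilon_s=Y_s-\hat x_s$ are independent Gaussian vectors with bounded covariances. We add to the definition of $\mathcal D$ that $\max_s|\varepsilon_s|\le\ell$, which keeps $\mathbb P(\mathcal D^c)\le CT^{-8}$. With $e_s=X_s-\hat x_s$, the Kalman recursion gives
$$|\hat x_{s+1}|\le\|A\|(|\hat x_s|+|\varepsilon_s|),\qquad e_{s+1}=A(I+P_s)^{-1}(e_s-P_sV_s)+W_{s+1}. \tag{14}$$
In particular $\|\mathrm{Cov}(X_s,\varepsilon_u)\|\le C\|A\|^{u-s}$ for $u\ge s$.

Call a time $t\in[6L,T-6L]$ *calm* if $|\varepsilon_s|\le\ell^{1/4}$ whenever $|s-t|\le5L$. Each such time is calm with probability $1-o(1)$.

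Let the observations be in $\mathcal D$, let $t$ be calm, and let $t-4L\le s\le t+2L$ and $s<r\le s+2L$. By (14), the vectors $Y_s$, $\hat x_s$ and $\hat x_{s|r}$ are $O(\ell^{1/4})$. The function $h_{s,r}$ is a ratio of Gaussian densities whose precision matrices are bounded and differ by at least $I$. Therefore
$$\Lambda^{-C}e^{-C|x|^2}\le h_{s,r}(x)\le\Lambda^Ce^{-|x|^2/4}. \tag{15}$$

**Lemma 5** *Let the observations be in $\mathcal D$ and let $t$ be calm. Outside an event of probability $T^{-20}$, the following hold for $s<r\le s+2L$.*

*(a) Every step $s\in[t-3L,t+2L]$ is fine, with $\nu_s(|x|)\le C\ell^{1/4}$ and $|\zeta_{s,r}|\le\Lambda^C/\sqrt N$.*

*(b) For $s\in[t-1,t+L+1]$ and $j=1,2$, we have $|\nu_s(h_{s,r}^j)-\eta_s(h_{s,r}^j)|\le\Lambda^C/\sqrt N$.*

*Proof.* All particles lie in $K$, except with probability $(T+1)T^2/n$. By Hoeffding's inequality, a fixed bounded function satisfies $|m_s(\varphi)-\nu_s(\varphi)|\le\|\varphi\|_\infty\ell/\sqrt N$, except with probability $2e^{-\ell^2/2}$. We assume this at all times for $|x|1_K$ and for the polynomially many functions used below.

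The weights decrease with $|x-Y_s|$. As in Caffarel et al (2024), Chebyshev's association inequality then gives $\sum_iw_s^i|x_s^i-Y_s|\le m_s(|x-Y_s|)$. Hence, for $t-4L\le s\le t+2L$,
$$\nu_{s+1}(|x|)\le\|A\|\{m_s(|x|)+2|Y_s|\}+C\le\|A\|\,\nu_s(|x|)+C\ell^{1/4}.$$
Starting from $\nu_{t-4L}(|x|)\le C\sqrt\ell$, we obtain $\nu_s(|x|)\le C\ell^{1/4}$ for $s\ge t-3L$. Markov's inequality and (15) give $\nu_s(h_{s,r})\ge\Lambda^{-C}$. The bound on $\zeta_{s,r}$ follows, and this proves (a).

For (b), put $v=s-L$, take $\varphi=h_{s,r}^j$ with $j=0,1,2$, and write
$$Z_{v,s}\nu_s(\varphi)-\nu_vQ_{v,s}\varphi=\sum_{u=v}^{s-1}Z_{v,u}(m_u-\nu_u)(Q_{u,s}\varphi).$$
Part (a), Lemma 3(a) and (6) give $1/4\le Z_{v,u}\le4$ for $v\le u\le s$. Also $Q_{u,s}\varphi\le\Lambda^C$ by (15). With (4) and (5), it follows that
$$Z_{v,s}\nu_s(\varphi)=\nu_v(h_{v,s})\eta_s(\varphi)+O(\Lambda^C/\sqrt N).$$
Dividing by the case $j=0$ proves (b). ∎

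### 3.3 Fewer than $\sqrt T$ particles

Let $\gamma<1/2$. We construct a statistic that accumulates many small biases. Let $\mathcal T$ be the set of calm multiples of $10L$. With probability tending to one, the observations are in $\mathcal D$ and $|\mathcal T|\ge T/(20L)$. Fix such observations.

For $t\in\mathcal T$, put $r=t+L+1$ and $h_s=h_{s,r}$, and define
$$\pi_t(dz\mid x,x')\propto f(z\mid x)g(Y_t\mid z)f(x'\mid z)\,dz,\qquad S_t(z)=h_t(z_t)-\pi_t(h_t\mid z_{t-1},z_{t+1}).$$
By (15), $|S_t|\le\Lambda^C$. Under $p$, the variable $S_t$ has mean zero given all coordinates other than $z_t$. Hence $S=\sum_{t\in\mathcal T}S_t$ has mean zero and variance at most $T\Lambda^C$ under $p$.

To study $S$ under $q$, let $z^{(t)}$ be the lineage on $[t-1,r]$ of an independent, uniformly chosen particle of generation $r$. Given all positions these lineages are independent, since their windows are disjoint. Apply Lemma 1 on $[t+1,r]$, successively from the largest $t\in\mathcal T$ to the smallest. This shows that the laws of $S(\bar x)$ and $S'=\sum_tS_t(z^{(t)})$ differ in total variation by at most $\sum_t\{2\mathbb P(\mathcal E_{t+1})+\delta\}$. That bound tends to zero by Lemmas 3(d) and 5.

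The difference $S'-\sum_t\mathbb E[S_t(z^{(t)})\mid\mathcal F_{t-2}]$ is a martingale sum with variance at most $T\Lambda^C$. We claim that, for each $t\in\mathcal T$, with probability at least $1-T^{-10}$,
$$\mathbb E[S_t(z^{(t)})\mid\mathcal F_{t-2}]\le-\Lambda^{-C}/N. \tag{16}$$
Given the claim, $S'\le-T^{1-\gamma-o(1)}$ with probability tending to one. Under $p$ we have $|S|\le T^{1/2+o(1)}$ with probability tending to one. Since $1-\gamma>1/2$, this gives $\mathrm{TV}(q,p)\to1$.

To prove (16), use $\mathbb P^*$ on the window $[t-1,r]$. Now let $I_s$ indicate that the bounds of Lemma 5 hold for $\nu_u$ with $t-1\le u\le s$, and for $\zeta_{u,r}$ with $t-1\le u<s$. By Markov's inequality, $\mathbb P(I_r=0\mid\mathcal F_{t-2})\le T^{-10}$ with probability at least $1-T^{-10}$. Condition on such a past.

Put $\chi_s=I_s\zeta_{s,r}$. Then $|\chi_s|\le\Lambda^C$ always, and $|\chi_s|\le\Lambda^C/\sqrt N$ when $I_r=1$. Splitting at the first failure, as for (9), gives $\mathbb P^*(I_r=0)\le\Lambda^CT^{-10}$. Expanding $d\mathbb P/d\mathbb P^*$ to second order, we get
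$$\mathbb E\,S_t=\mathbb E^*\Big[S_t\Big(1-\sum_s\chi_s+\sum_{s\le s'}\chi_s\chi_{s'}\Big)\Big]+O(\Lambda^CN^{-3/2}).$$
On $\{I_s=1\}$, (S2) and Lemma 5(b) give, up to errors $O(\Lambda^CN^{-3/2})$,
$$\mathbb E^*(\chi_s\mid\mathcal F^*_s)=\frac{h_s(z_s)-1}N,\qquad \mathbb E^*(\chi_s^2\mid\mathcal F^*_s)=\frac{\eta_s(h_s^2)-1}N .$$
Conditioning on $\mathcal F^*_{s'}$ shows that the terms with $s<s'$ contribute $O(\Lambda^CN^{-3/2})$. By (S1), $S_t$ is orthogonal under $\mathbb P^*$ to all functions of the coordinates other than $z_t$. Only the term $h_t(z_t)$ survives, and
$$\mathbb E\,S_t=-\frac1N\,\mathbb E^*[S_t^2]+O(\Lambda^CN^{-3/2}).$$

It remains to show that $\mathbb E^*[S_t^2]\ge\Lambda^{-C}$. The measure $\nu_{t-1}$ gives mass at least $1/2$ to a ball of radius $C\ell^{1/4}$. By (S1) and (15), recalling that $G_s=h_{s,s+1}$, both $z_{t-1}$ and $z_{t+1}$ lie in this ball with $\mathbb P^*$-probability at least $\Lambda^{-C}$. For such neighbours, the Gaussian law $\pi_t$ has density at least $\Lambda^{-C}e^{-C|z|^2}$.

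By (15), $h_t\ge\Lambda^{-C_1}$ on the unit ball for some $C_1$, while $h_t\le\Lambda^{-C_1}/2$ on a unit ball at distance $C_2\ell^{1/4}$ for $C_2$ large. The variance of $h_t$ under $\pi_t$ is thus at least $\Lambda^{-C}$. This proves (16).

### 3.4 Fewer than $T^\rho$ particles

Finally, let $1/2\le\gamma<\rho$. Here the obstruction is an excursion that the true path makes and the particles miss. That tails of density ratios determine sample sizes is familiar from importance sampling (Chatterjee and Diaconis 2018). In this subsection all probabilities are averaged over the observations.

Choose $\gamma<\beta<\rho'<\rho$. There is a fixed $k$ such that, for large $t$, the top canonical correlation between $e_t$ and $(\varepsilon_t,\dots,\varepsilon_{t+k-1})$ exceeds $\rho'$. Let $U_t(X_t)$ and $U'_t$ be the corresponding standard normal variables, where $U_t$ is a linear function of $x-\hat x_t$.

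Put $u^2=(1+\beta)\ell$, and let $\mathcal T$ now be the set of multiples of $\lceil\ell^2\rceil$ in $[T/2,3T/4]$. Consider the set of paths
$$\mathcal B=\{z:\ U_t(z_t)>u\text{ and }U'_t>u\text{ for some }t\in\mathcal T\}.$$

For the true path, each $t$ succeeds with probability at least $T^{-(1+\beta)/(1+\rho')-o(1)}$, as one sees by integrating the bivariate normal density over $[u,u+1]^2$. By (14), the covariances between the pairs $(U_t(X_t),U'_t)$ at distinct times of $\mathcal T$ are smaller than any power of $T$. The correlation within each pair is bounded away from one. The Gaussian vector of all pairs is therefore within $o(1)$, in total variation, of one with independent pairs. Since $\beta<\rho'$, we conclude that $\mathbb E\,p(\mathcal B)\to1$.

For the particles, we first check that, for $t\in\mathcal T$,
$$\mathbb P(\mathcal D\cap\mathcal G_t^c)\le\Lambda^C/N. \tag{17}$$
The times $t-11Lj$, for $1\le j\le\lceil\ell\rceil$, are calm independently, so one of them is calm except with probability $T^{-2}$. At such a time $s$, Lemma 5 gives $\mathcal G_s$ except with probability $T^{-20}$. If $\mathcal G_s$ holds and $\mathcal G_t$ fails, then for some $v\in[s,t)$ the event $\mathcal G_v$ holds and step $v$ is not fine. By Lemma 3(b,c) and (13), this has probability at most $CL^5/N$ for each $v$. A union bound proves (17).

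Since $U_t$ is standard normal under $\eta_t$, Lemma 3(b) and (17) give
$$\mathbb P\big(U_t(x_t^i)>u\text{ for some }i\big)\le\Lambda^C/N+CNT^{-(1+\beta)/2}.$$
This event depends only on $Y_{0:t-1}$ and the randomness of the filter, so it is independent of $U'_t$. As $\bar x_t$ is one of the particles,
$$\mathbb E\,q(\mathcal B)\le T\cdot T^{-(1+\beta)/2}\big\{\Lambda^CT^{-\gamma}+CT^{\gamma-(1+\beta)/2}\big\}.$$
Both terms vanish, because $\gamma\ge1/2$ and $\beta>\gamma$. Hence $\mathbb E\,\mathrm{TV}(q,p)\to1$, which completes the proof of Theorem 3.

## 4 Conclusion

In every stable linear Gaussian model with nondegenerate noise, a sublinear number of particles makes the stored path an asymptotically exact smoothing sample, with a tree of $(1+o(1))T$ nodes in probability. For fully observed contractions the critical exponent is $\max(1/2,\rho)$. Since backward sampling returns a path with the same law $q$, the same threshold applies to it.

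We have not treated the critical value of $\gamma$, other resampling schemes, misspecified observations, or signals that are non-stationary or lack a transition density. Our lower bound uses full observation and $\|A\|<1$ to ensure that the filter recovers, and we do not prove it without these conditions.

## A Proofs of Lemmas 1, 2 and 4

**Lemma 1.** Run the two chains $z,z'$ independently. Their joint law is the product of the factors
$$F_s=f(z_{s+1}\mid z_s)f(z'_{s+1}\mid z'_s),$$
of the terminal laws, and of terms that each involve one time and are symmetric in the two chains.

Call $s$ eligible if $z_s,z'_s,z_{s+1},z'_{s+1}$ all lie in $\mathcal C$. Given the paths, mark each eligible $s$ independently with probability $B^{-2}/F_s\in[B^{-4},1]$. On the event that $s$ is the first marked time, $F_s$ is replaced in the joint law by $B^{-2}$ times the indicator of eligibility. The earlier factors are replaced by functions symmetric in the two chains. The law on this event is therefore invariant under exchanging $z_{t:s}$ with $z'_{t:s}$.

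The laws of $z_t$ and $z'_t$ thus agree on the event that some time is marked. If neither path is erratic, at least $L-4L/10\ge L/2$ times are eligible, and the bound follows. This exchange argument goes back to Kleptsyna and Veretennikov (2008) and Douc et al (2009). ∎

**Lemma 2.** Write $U=U_1+U_2$, where $U_1$ and $U_2$ are the centred sums built from $h1_{h\le N}$ and $h1_{h>N}$. Then $\psi(U)\le16U_1^4+2|U_2|$ and $\mathbb E|U_2|\le4\nu(h1_{h>N})$. Moreover
$$\mathbb EU_1^4\le C\Big\{\frac{\nu(h^41_{h\le N})}{N^3}+\frac{\nu(h^21_{h\le N})^2}{N^2}\Big\}\le C\,\frac{\nu(h^31_{h\le N})}{N^2},$$
where the last step uses the Cauchy–Schwarz inequality and $\nu(h)\le2$. ∎

**Lemma 4.** Let $l_t$ be the density, evaluated at $\tilde x_t$, of the absolutely continuous part of $\bar M_t(\tilde x_{t-1},\cdot)$ with respect to $\mathrm{Law}(\tilde x_t\mid\tilde x_{0:t-1})$, using $p_0$ when $t=0$. Put $u_t=\prod_{s\le t}\sqrt{l_s}$. The distance to be bounded equals $\mathbb E(1-u_T^2)_+$.

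Stop at the first time $\sigma$ with $|u_\sigma-1|>1/2$, or at $T$ if there is none. Then $(1-u_T^2)_+\le2|u_\sigma-1|$. Given the past, $\sqrt{l_t}-1$ has mean $-\delta_t/2$ and second moment at most $\delta_t$, and $u_{t-1}\le3/2$ for $t\le\sigma$.

With $\Sigma=\sum_t\mathbb E\,\delta_t$, separating the drift and the martingale part gives $\mathbb E|u_\sigma-1|\le\frac34\Sigma+\frac32\sqrt\Sigma$. This proves the lemma when $\Sigma\le1$, and it is trivial otherwise. ∎

## References

Andrieu C, Doucet A, Holenstein R (2010) Particle Markov chain Monte Carlo methods. J R Stat Soc B 72:269–342

Bérard J, Del Moral P, Doucet A (2014) A lognormal central limit theorem for particle approximations of normalizing constants. Electron J Probab 19

Caffarel M, Del Moral P, de Montella L (2024) On the mathematical foundations of diffusion Monte Carlo. ArXiv e-prints

Chatterjee S, Diaconis P (2018) The sample size required in importance sampling. Ann Appl Probab 28:1099–1135

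Del Moral P, Doucet A, Peters GW (2007) Sharp propagation of chaos estimates for Feynman–Kac particle models. Theory Probab Appl 51:459–485

Del Moral P, Doucet A, Singh SS (2010) A backward particle interpretation of Feynman–Kac formulae. ESAIM M2AN 44:947–975

Del Moral P, Gerber M, Jasra A (2026) A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. ArXiv e-prints 2612.36283

Douc R, Fort G, Moulines E, Priouret P (2009) Forgetting the initial distribution for hidden Markov models. Stoch Process Appl 119:1235–1256

Douc R, Moulines E, Olsson J (2014) Long-term stability of sequential Monte Carlo methods under verifiable conditions. Ann Appl Probab 24:1767–1802

Godsill SJ, Doucet A, West M (2004) Monte Carlo smoothing for nonlinear time series. J Am Stat Assoc 99:156–168

Golowich N, Chen F, Rohatgi D, Singhal R, Domingo-Enrich C, Foster DJ, Krishnamurthy A (2026) Reject, resample, repeat: understanding parallel reasoning in language model inference. ArXiv e-prints 2603.07887

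Gordon N, Salmond D, Smith A (1993) Novel approach to nonlinear/non-Gaussian Bayesian state estimation. IEE Proc F 140:107–113

Huggins JH, Roy DM (2019) Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. Bernoulli 25:584–622

Jacob PE, Murray LM, Rubenthaler S (2015) Path storage in the particle filter. Stat Comput 25:487–496

Jacod J, Shiryaev AN (2003) Limit Theorems for Stochastic Processes, 2nd edn. Springer

Kleptsyna ML, Veretennikov AY (2008) On discrete time ergodic filters with wrong initial data. Probab Theory Relat Fields 141:411–444

Koskela J, Jenkins PA, Johansen AM, Spanò D (2024) Genealogical processes of sequential Monte Carlo methods and other non-neutral population models under rapid mutation. ArXiv e-prints 2406.16465
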